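# A Short Proof of Sure Screening for Two-Stage Forward Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao & Zhang (2014) proved that forward selection finds all important main effects of an ultra-high dimensional quadratic regression model, even though the interactions are omitted from the fit. Their proof combines uniform bounds on sparse sample eigenvalues with a Bernstein inequality for heavy-tailed products. We give a short, self-contained proof that uses neither. Reversing the sign of a row of the design leaves the omitted terms unchanged, and this reduces the analysis of each candidate model to the Laplace transform of one chi-square variable. The resulting finite-sample bound implies the original theorem, with fewer selection steps and weaker conditions on the dimension. A separate short argument gives sure screening of the interactions.

**Keywords:** Forward selection; Interaction; Model misspecification; Sign symmetry; Sure screening

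## 1 Introduction

When the number of predictors $p$ far exceeds the sample size $n$, a first goal is *sure screening*: finding a small model that contains every important variable with probability tending to one (Fan & Lv, 2008). With two-way interactions there are about $p^2/2$ candidate terms, so it is common to select main effects first and then search among their products. The first stage of such a procedure fits the wrong model. Its error term contains the omitted interactions, which are heavy-tailed and depend on the predictors.

Hao & Zhang (2014, Theorem 1) showed that the first stage of their procedure iFORT nevertheless has the sure screening property. Following Wang (2009), they bound from below the decrease of the residual sum of squares at each step. They use Wang's uniform bounds on sparse sample eigenvalues, prove a Bernstein-type inequality for triple products of normal variables, and estimate three separate parts of the projected error.

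We know of no other proof of that theorem, but its deterministic part can be shortened by known methods. Cheng et al. (2018) improved Wang's step count for linear models with sub-Gaussian errors. Das & Kempe (2011) and Kozbur (2017) analyzed forward selection in terms of sparse eigenvalues. To apply these arguments here, one still needs a sparse eigenvalue theorem and a uniform bound on the correlations between the predictors and the omitted terms. Ing & Lai (2011) and Chen et al. (2025) proved screening results for errors independent of the predictors. Hao et al. (2018) treated the two-stage LASSO under an irrepresentable condition.

In this article, a single Laplace transform calculation (Lemma 3) replaces both the eigenvalue theorem and the correlation bound. Its ingredients have precedents. Chi-square calculations for fixed subsets, followed by a union bound, were used for exhaustive search by Wainwright (2009) and Rahnama Rad (2011). Extracting random signs from a symmetric sample is classical (Efron, 1969), and Hu & Li (2022) apply it to a design matrix in a different problem. Hao & Zhang (2014, 2017) observed that symmetry makes main effects and interactions uncorrelated. Our contribution is to apply the symmetry to the projected signal in the sample, so that the projection never has to be expanded or estimated.

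Section 2 describes the model and the procedures. Section 3 states the results, and Section 4 comments on their scope. Appendices A and B contain the entire proof of the main theorem. Appendix C deals with the interactions.

## 2 Methodology

### 2.1 Model Setup and Notations

We work in the setting of Hao & Zhang (2014). The observations $(\mathbf x_i,Y_i)$ are IID and satisfy

$$Y_i=\mathbf x_i^\top\beta^{(1)}+W_i,\qquad W_i=\mathbf z_i^\top\beta^{(2)}+\varepsilon_i,\qquad 1\le i\le n. \tag{2.1}$$

Here $\mathbf x_i=(X_{i1},\dots,X_{ip})^\top$ has mean zero and covariance matrix $\Sigma^{(1)}$, and $\mathbf z_i$ lists the centered products $X_{ik}X_{i\ell}-\mathrm E(X_{ik}X_{i\ell})$, $k\le\ell$. The response is normalized by $\mathrm EY_i=0$ and $\mathrm EY_i^2=1$, and no intercept is fitted.

Let $\mathcal P_1=\{1,\dots,p\}$ index the main effects, and let $\mathcal F$ index all $d=(p^2+3p)/2$ terms. The support of $\beta=(\beta^{(1)},\beta^{(2)})$ is $\mathcal T$, assumed nonempty. Put

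$$\mathcal T_1=\mathcal T\cap\mathcal P_1,\qquad p_0=|\mathcal T_1|,\qquad d_0=|\mathcal T|,\qquad \beta_{\min}=\min_{j\in\mathcal T}|\beta_j|.$$

We write $\mathbf X$ for the $n\times p$ matrix of main effects and $\Phi$ for the $n\times d$ matrix of all terms. The vectors $\mathbf Y,\mathbf W,\boldsymbol\varepsilon$ collect the $n$ observations. For $S\subset\mathcal F$, the matrix $\Phi_S$ consists of the columns in $S$, and $Q_S$ is the projection onto the orthogonal complement of their span. The Euclidean, maximum and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$.

### 2.2 Selection Procedures

**Forward selection (FS).** Given a current model $S$, add the candidate $j\notin S$ that minimizes the residual sum of squares (RSS), $\|Q_{S\cup\{j\}}\mathbf Y\|^2$. Repeat until the candidates run out or the model has $n$ terms. The path is constant from then on.

**iFORT.** Stage 1 runs FS on $\mathcal P_1$ from the empty model and gives the path $\mathcal S^{(1)}_t$. Stage 2 starts from $\mathcal S^{(1)}_{t_1}$, takes its members and their order-2 terms as candidates, and gives the path $\mathcal S^{(2)}_{t_1+t}$.

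**FS2.** Run FS on $\mathcal F$ from the empty model. The path is $\mathcal S^{FS2}_t$.

## 3 Theoretical Results

### 3.1 Screening Consistency for Main Effects

The conditions of Hao & Zhang (2014) are as follows.

**(C1)** The vector $\mathbf x_i$ is normal with standard normal coordinates, and $\varepsilon_i\sim N(0,\sigma^2)$ is independent of it.

**(C2)** $2\tau_{\min}<\lambda_{\min}(\Sigma^{(1)})\le\lambda_{\max}(\Sigma^{(1)})<\tau_{\max}/2$.

**(C3)** $\|\beta\|\le C_\beta$ and $\beta_{\min}\ge\nu_\beta n^{-\xi_{\min}}$.

**(C4)** $\log p\le\nu n^{\xi}$, $d_0\le\nu n^{\xi_0}$, $\xi+6\xi_0+12\xi_{\min}<1$ and $\xi<1/2$.

The constants $\tau_{\min},\tau_{\max},C_\beta,\nu_\beta,\nu,\xi,\xi_0$ are positive, and (C3) forces $\xi_{\min}\ge0$. With these sign conventions, we need only (C1) and the following consequence of (C2)–(C4).

**(C5)** For a constant $\lambda>0$, we have $\lambda_{\min}(\Sigma^{(1)})\ge\lambda$. Moreover,

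$$\beta_{\min}\ge\nu_\beta n^{-\xi_{\min}},\qquad \log p\le\nu n^\xi,\qquad d_0\le\nu n^{\xi_0},\qquad \xi+\xi_0+4\xi_{\min}<1.$$

Write $s_n=n^{\xi_0+2\xi_{\min}}$, and note that $s_n\to\infty$.

**Theorem 1 (sure screening of main effects).** *Assume (C1) and $\lambda_{\min}(\Sigma^{(1)})\ge\lambda>0$. For every integer $1\le m\le n/2$,*

$$\mathbf P\big(\mathcal T_1\not\subset\mathcal S^{(1)}_m\big)\le\frac3n+p^m\exp\Big(-\frac{n\lambda\beta_{\min}^2}{864\log^2n}\Big)+\frac{8}{\lambda\beta_{\min}}\sqrt{\frac{p_0}{m}}. \tag{3.1}$$

*Under (C1) and (C5), it follows that*

$$\mathbf P\big(\mathcal T_1\subset\mathcal S^{(1)}_{t_1}\big)\to1 \tag{3.2}$$

*whenever $t_1/s_n\to\infty$. In particular, (3.2) holds under (C1)–(C4) for $t_1\ge K\nu n^{2\xi_0+4\xi_{\min}}$, where $K=2\tau_{\max}\nu C_\beta^2\tau_{\min}^{-2}\nu_\beta^{-4}$.*

**Remark 3.1.** The last assertion is Theorem 1 of Hao & Zhang (2014), whose step count is $K\nu s_n^2$. The restriction $\xi<1/2$, imposed there because of the heavy tails of the interactions, turns out to be unnecessary. So is the upper bound on the eigenvalues. The scale $p_0/\beta_{\min}^2$ in (3.1) is the one that Cheng et al. (2018) found for correctly specified models.

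The idea of the proof is as follows. Suppose that a model $S$ misses a main effect, and let $\mathbf u=Q_S\mathbf X\beta^{(1)}$ be the linear signal it leaves unexplained. FS makes progress at $S$ if

$$\mathbf u^\top\mathbf Y=\|\mathbf u\|^2+\mathbf u^\top\mathbf W$$

is large. For fixed $S$, the first term is exactly a scaled chi-square variable. Replacing $\mathbf x_i$ by $-\mathbf x_i$ reverses the sign of $u_i$, and changes neither the other coordinates of $\mathbf u$ nor $\mathbf W$. The second term is therefore a sum with independent random signs, although $\mathbf u$ and $\mathbf W$ are dependent.

### 3.2 Screening Consistency for Interaction Effects

The second stage of iFORT relies on strong heredity.

**(H1)** If $\beta_{k\ell}\ne0$, then $\beta_k\ne0$ and $\beta_\ell\ne0$.

**Theorem 2 (sure screening of all effects).** *Assume (C1) and (C5).*

*(a) If $t/s_n\to\infty$, then $\mathbf P(\mathcal T\subset\mathcal S_t^{FS2})\to1$.*

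*(b) If (H1) holds, $\min(t_1,t_2)/s_n\to\infty$ and $t_1=o(n^{1-\xi-2\xi_{\min}})$, then $\mathbf P(\mathcal T\subset\mathcal S^{(2)}_{t_1+t_2})\to1$.*

**Remark 3.2.** Part (a) contains Theorem 2 of Hao & Zhang (2014), which assumes $\xi+6\xi_0+12\xi_{\min}<1/2$. Their Corollary 1 concerns a first stage of size $t_1=o(n^{1/3})$. Part (b) covers it, since (C4) gives $1-\xi-2\xi_{\min}>5/12$.

## 4 Discussion

The proof of Theorem 1 uses only two properties of the error $W_i$: it is even in $\mathbf x_i$, and its sample maximum is small. The omitted interactions thus cost a factor of order $\log^2n$ in the exponent of (3.1), however many of them there are. Normality supplies the exact chi-square law that replaces the sample eigenvalue bounds. We have not treated the non-normal variants mentioned in Remark 3.2 of Hao & Zhang (2014), their procedure iFORM, or data-driven stopping rules.

## Appendix A. Two Elementary Lemmas

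The first lemma is a standard calculation; compare Laurent & Massart (2000).

**Lemma 1.** *Let $f$ be a polynomial of degree at most two in jointly normal variables, with $\mathrm Ef=0$ and $\mathrm Ef^2\le1$. Then $\mathrm Ee^{|f|/3}\le3$.*

**Proof.** Diagonalize the quadratic part to write $f=\sum_k\{a_k(g_k^2-1)+c_kg_k\}$, where the $g_k$ are independent standard normal and $\sum_k(2a_k^2+c_k^2)\le1$. For $t=\pm1/3$ we have $|ta_k|\le1/4$. Since $-y-\frac12\log(1-2y)\le2y^2$ for $|y|\le1/4$,

$$\log\mathrm Ee^{tf}=\sum_k\Big\{-ta_k-\tfrac12\log(1-2ta_k)+\frac{t^2c_k^2}{2(1-2ta_k)}\Big\}\le t^2\sum_k(2a_k^2+c_k^2)\le\frac19.$$

Hence $\mathrm Ee^{|f|/3}\le2e^{1/9}<3$. ∎

The second lemma is deterministic. It is the step count of Wang (2009) and Cheng et al. (2018), arranged as in the theory of greedy approximation (Barron et al., 2008). Fix a target set $A\subset\mathcal T$. For a model $S\not\supset A$, define

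$$\mathbf u_S=Q_S\Phi_A\beta_A,\qquad b_S=\|\beta_{A\setminus S}\|\ge\beta_{\min}.$$

For $\gamma>0$, call $S$ *$\gamma$-good* if $\mathbf u_S^\top\mathbf Y\ge\gamma nb_S^2$.

**Lemma 2.** *Suppose that FS, with a candidate set containing $A$, takes $m$ steps, each starting from a $\gamma$-good model $S\not\supset A$. Then*

$$\|\mathbf Y\|\,\|\Phi_A\|_F\ge\gamma n\beta_{\min}\sqrt m.$$

**Proof.** Some step lowers the RSS by an amount $\Delta\le\|\mathbf Y\|^2/m$. Let $S$ be its starting model and put $\mathbf r=Q_S\mathbf Y$. For $j\in A\setminus S$, FS does at least as well as subtracting the best multiple of $\Phi_j$ from $\mathbf r$, so $|\Phi_j^\top\mathbf r|\le\|\Phi_j\|\sqrt\Delta$. The residual $\mathbf r$ is orthogonal to the columns in $S$. By the Cauchy–Schwarz inequality,

$$\gamma nb_S^2\le\mathbf u_S^\top\mathbf Y=\sum_{j\in A\setminus S}\beta_j\Phi_j^\top\mathbf r\le b_S\|\Phi_A\|_F\sqrt\Delta.$$

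Divide by $b_S$ and use $b_S\ge\beta_{\min}$. ∎

## Appendix B. A Sign-Flip Bound and the Proof of Theorem 1

In this appendix $A=\mathcal T_1$, which we may assume nonempty. We assume (C1) and $\lambda_{\min}(\Sigma^{(1)})\ge\lambda>0$. Since $\mathbf x_i^\top\beta^{(1)}$ is odd in $\mathbf x_i$ and $W_i$ is even, they are uncorrelated, and

$$\mathrm E(\mathbf x_i^\top\beta^{(1)})^2+\mathrm EW_i^2=1. \tag{B.1}$$

**Lemma 3.** *Let $L\ge1$ and $\mathcal E=\{\|\mathbf W\|_\infty\le L\}$. For each fixed $S\subset\mathcal P_1$ with $S\not\supset\mathcal T_1$ and $|S|\le n/2$,*

$$\mathbf P\big(\mathcal E\text{ holds and }S\text{ is not }(\lambda/8)\text{-good}\big)\le\exp\Big(-\frac{n\lambda\beta_{\min}^2}{24L^2}\Big).$$

**Proof.** Write $\mathbf u=\mathbf u_S$. Population regression on the variables in $S$ gives $\mathbf X\beta^{(1)}=\mathbf X_S\mathbf a+\mathbf g$, where $\mathbf a$ is nonrandom and $\mathbf g\sim N(0,v^2I_n)$ is independent of $\mathbf X_S$. Here $\mathbf g=\mathbf X\mathbf h$ for a vector $\mathbf h$ that agrees with $\beta^{(1)}$ outside $S$, so $v^2\ge\lambda b_S^2$. Also $v^2\le1$ by (B.1). Since $\mathbf u=Q_S\mathbf g$,

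$$\|\mathbf u\|^2\sim v^2\chi^2_{n-|S|}.$$

Let $D$ be any diagonal matrix of signs. Replacing $\mathbf X$ by $D\mathbf X$ preserves the law of $(\mathbf X,\boldsymbol\varepsilon)$ and leaves $\mathbf W$ unchanged. It turns $Q_S$ into $DQ_SD$, and hence $\mathbf u$ into $D\mathbf u$. Thus $(D\mathbf u,\mathbf W)$ has the same law as $(\mathbf u,\mathbf W)$.

Now use $\mathbf u^\top\mathbf Y=\|\mathbf u\|^2+\mathbf u^\top\mathbf W$, average over all $D$, and apply $\cosh y\le e^{y^2/2}$:

$$\begin{aligned}
\mathrm E\big[e^{-\mathbf u^\top\mathbf Y/L^2}\mathbf 1_{\mathcal E}\big]
&=\mathrm E\Big[e^{-\|\mathbf u\|^2/L^2}\prod_{i=1}^n\cosh\Big(\frac{u_iW_i}{L^2}\Big)\mathbf 1_{\mathcal E}\Big]\\
&\le\mathrm E\,e^{-\|\mathbf u\|^2/(2L^2)}
=\Big(1+\frac{v^2}{L^2}\Big)^{-(n-|S|)/2}\le e^{-nv^2/(6L^2)}.
\end{aligned}$$

The last step uses $|S|\le n/2$ and $\log(1+y)\ge2y/3$ on $[0,1]$. By Markov's inequality,

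$$\mathbf P\big(\mathcal E,\ \mathbf u^\top\mathbf Y<nv^2/8\big)\le e^{-nv^2/(24L^2)}.$$

The lemma follows because $v^2\ge\lambda b_S^2\ge\lambda\beta_{\min}^2$. ∎

**Proof of Theorem 1.** Take $L=6\log n$. If $\mathcal T_1\not\subset\mathcal S_m^{(1)}$, then by Lemma 2 one of three events occurs.

1. The event $\mathcal E$ fails. By (B.1) and Lemma 1, this has probability at most $3ne^{-L/3}=3/n$.

2. The event $\mathcal E$ holds, and some $S\subset\mathcal P_1$ with $S\not\supset\mathcal T_1$ and $|S|<m$ is not $(\lambda/8)$-good. There are at most $p^m$ such models, so Lemma 3 gives the second term of (3.1).

3. We have $\|\mathbf Y\|\,\|\mathbf X_{\mathcal T_1}\|_F\ge\lambda n\beta_{\min}\sqrt m/8$. By the Cauchy–Schwarz inequality, the left side has mean at most $n\sqrt{p_0}$. Markov's inequality gives the third term of (3.1).

This proves (3.1). Under (C5), take $m=\min\{t_1,\lceil s_n\log n\rceil\}$, which is $o(n)$. Then

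$$m\log p=O\big(n^{\xi+\xi_0+2\xi_{\min}}\log n\big)=o\big(n^{1-2\xi_{\min}}/\log^2n\big),$$

so the second term of (3.1) tends to zero. The third is $O(\sqrt{s_n/m})\to0$. Since $\mathcal S^{(1)}_m\subset\mathcal S^{(1)}_{t_1}$, (3.2) follows.

Finally, (C2)–(C4) imply (C5) with $\lambda=2\tau_{\min}$, and $t_1\ge K\nu s_n^2$ implies $t_1/s_n\to\infty$. ∎

## Appendix C. Proof of Theorem 2

Now take $A=\mathcal T$. The working model is correct, but its columns are no longer normal. In place of the chi-square law we use a standard net argument, as in Baraniuk et al. (2008).

**Lemma 4.** *Assume (C1) and (C5), and let $k=o(n^{1-\xi-2\xi_{\min}})$. With probability tending to one, every $S\subset\mathcal F$ with $S\not\supset\mathcal T$ and $|S|\le k$ is $(\lambda^2/8)$-good.*

**Proof.** Fix a unit vector $\mathbf h=(\mathbf h^{(1)},\mathbf h^{(2)})\in\mathbb R^d$. The entries of $\Phi\mathbf h$ are IID copies of

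$$f=\mathbf x^\top\mathbf h^{(1)}+\mathbf x^\top H\mathbf x-\mathrm E(\mathbf x^\top H\mathbf x),$$

where $H$ is symmetric and $2\|H\|_F^2\ge\|\mathbf h^{(2)}\|^2$. Put $R=(\Sigma^{(1)})^{1/2}$. The predictors have unit variance, so $\lambda\le1$ and

$$\mathrm Ef^2=\|R\mathbf h^{(1)}\|^2+2\|RHR\|_F^2\ge\lambda^2.$$

By Lemma 1, the variable $V=f^2/\mathrm Ef^2$ satisfies $\mathrm EV^2\le\mu$ for an absolute constant $\mu$. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get $\mathrm Ee^{-V/(2\mu)}\le e^{-3/(8\mu)}$. Markov's inequality gives

$$\mathbf P\big(\|\Phi\mathbf h\|^2<n\lambda^2/2\big)\le e^{-n/(8\mu)}. \tag{C.1}$$

Let $k'=\min(k+d_0,d)$. For each set of $k'$ coordinates, choose an $n^{-2}$-net of the corresponding unit sphere. By comparing volumes, each net can be chosen with at most $(3n^2)^{k'}$ points. Together the nets have at most $(3dn^2)^{k'}=e^{o(n)}$ points. By (C.1), all of them satisfy $\|\Phi\mathbf h\|^2\ge n\lambda^2/2$ with probability tending to one.

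Each entry of $\Phi$ has variance at most 2. By Lemma 1, all entries are at most $n$ in absolute value, except with probability at most $3nd\,e^{-n/5}\to0$. In that case, moving a $k'$-sparse unit vector to a nearest point of its net changes $\Phi\mathbf h$ by at most $n\sqrt{nk'}\,n^{-2}\le1$ in norm, for large $n$. Hence, with probability tending to one,

$$\|\Phi\mathbf h\|^2\ge n\lambda^2\|\mathbf h\|^2/4\quad\text{for all $\mathbf h$ with at most $k'$ nonzero entries.} \tag{C.2}$$

Condition on a design satisfying (C.2). We have $\mathbf u_S=\Phi\mathbf h$ for a vector $\mathbf h$ supported on $S\cup\mathcal T$ that agrees with $\beta$ outside $S$. Therefore $\|\mathbf u_S\|^2\ge n\lambda^2b_S^2/4$. Also $\mathbf u_S^\top\mathbf Y=\|\mathbf u_S\|^2+\mathbf u_S^\top\boldsymbol\varepsilon$ and $\sigma\le1$. The normal tail bound yields

$$\mathbf P\big(\mathbf u_S^\top\mathbf Y<\|\mathbf u_S\|^2/2\mid\Phi\big)\le e^{-\|\mathbf u_S\|^2/8}\le e^{-n\lambda^2\beta_{\min}^2/32}.$$

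There are at most $(d+1)^k$ models, and $k\log(d+1)=o(n\beta_{\min}^2)$. A union bound completes the proof. ∎

**Proof of Theorem 2.** For (a), put $m=\min\{t,\lceil s_n\log n\rceil\}$ and $k=m$. For (b), put $m=\min\{t_2,\lceil s_n\log n\rceil\}$ and $k=t_1+m$. Lemma 4 applies in both cases.

The candidate set contains $\mathcal T$ in (a). It does so in (b) with probability tending to one, by Theorem 1 and (H1). By Lemma 2, the probability that the model reached after $m$ steps fails to contain $\mathcal T$ is at most

$$o(1)+\mathbf P\Big(\|\mathbf Y\|\,\|\Phi_{\mathcal T}\|_F\ge\frac{\lambda^2n\beta_{\min}\sqrt m}{8}\Big)\le o(1)+\frac{8}{\lambda^2\beta_{\min}}\sqrt{\frac{2d_0}{m}}\to0.$$

Here we used Markov's inequality and $\mathrm E(\|\mathbf Y\|\,\|\Phi_{\mathcal T}\|_F)\le n\sqrt{2d_0}$. The paths are nested, so both assertions follow. ∎
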